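\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,noend]{algorithm2e}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LIRR}{\mathbf{LIRR}}
\newcommand{\PRF}{\mathbf{PRF}}
\newcommand{\QPRF}{\mathbf{QPRF}}
\newcommand{\WLPRF}{\mathbf{WLPRF}}
\newcommand{\Rank}{\mathbf{Rank}}
\newcommand{\cone}{\mathit{cone}}
\newcommand{\conv}{\mathit{conv}}
\newcommand{\ideal}[1]{\langle #1 \rangle}

\begin{document}
\title{One Homomorphism Suffices: Polynomial Ranking Function Synthesis modulo LIRR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial Ranking Function Synthesis modulo LIRR}
\institute{}
\maketitle

\begin{abstract}
Zhu and Kincaid showed that polynomial and weak lexicographic polynomial ranking functions, of unbounded degree and dimension, admit complete synthesis when entailment is taken modulo the theory of linear integer/real rings (LIRR). We give a simpler proof. The difference map $r \mapsto r-r'$ is not a ring homomorphism, but $r \mapsto r+t(r-r')$ is one modulo $t^2+t$. The polynomial ranking functions of a loop are therefore the inverse image of a single set, which is read off from the loop's LIRR consequences. Neither the zero-stable restriction nor the template of the original proof is needed. The conclusion is also stronger: for every quantifier-free transition formula, we decide whether a ranking function of either kind exists modulo LIRR, and we compute a weak lexicographic one of least dimension when there is one.
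\end{abstract}

\section{Introduction}

A ranking function certifies that a loop terminates by assigning to its states a quantity that cannot decrease forever. For loops over the integers with polynomial arithmetic, such certificates cannot in general be checked, and the candidate polynomials form a space of infinite dimension. Zhu and Kincaid~\cite{ZK} overcame both problems by interpreting entailment in the weak theory $\LIRR$ of Kincaid, Koh and Zhu~\cite{KKZ}. Their main result is a pair of halting, sound and monotone termination tests. The first succeeds whenever the loop has a polynomial ranking function modulo $\LIRR$. The second succeeds, within $N$ iterations, whenever the loop has a weak lexicographic one of dimension $N$.

Their proof is shaped by one obstacle. The algorithms of~\cite{KKZ} pull sets of polynomials back along ring homomorphisms, and the map sending $r$ to its decrease $r-r'$ is not a ring homomorphism. Zhu and Kincaid therefore build a finite template from the polynomials that the loop keeps nonnegative, and solve a linear problem over it. The template can miss ranking functions, so they first strengthen the loop to a \emph{zero-stable} one by a fixed-point computation. They must then prove that this computation halts, gives the weakest such loop, preserves termination, and makes the template complete. Their lexicographic procedure repeats it in every round.

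In this paper we remove the obstacle by treating $r$ and its decrease together. With one new variable $t$, the substitution $x \mapsto x+t(x-x')$ sends every polynomial $r$ to
\[
  r+t(r-r') \pmod{t^2+t}.
\]
The two coefficients are exactly the quantities that a ranking function must bound from below. So a single inverse image yields all ranking functions, and the lexicographic case reduces to the usual greedy loop. For every quantifier-free transition formula $F$, and with ranking always understood modulo $\LIRR$, we prove the following.
\begin{itemize}
\item The set of all polynomial ranking functions of $F$ and the set of all its quasi-ranking functions have computable finite descriptions (Theorem~\ref{thm:rank}).
\item It is decidable whether $F$ has a weak lexicographic polynomial ranking function. If the least dimension of one is $N$, then one of that dimension is found in $N$ iterations (Theorem~\ref{thm:lex}).
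\item The resulting termination tests are monotone. The polynomial test is sound over the reals, and the lexicographic test is sound over the integers (Corollaries~\ref{cor:prf} and~\ref{cor:lex}).
\end{itemize}
These statements give all the guarantees of Theorems 1--4 and 6 of~\cite{ZK} and of its two monotonicity corollaries. They also drop the zero-stability hypothesis, and they turn the tests into decision procedures for the existence of ranking functions.

No result of~\cite{ZK} is used. Besides textbook algebra, we rely only on the satisfiability and consequence-finding algorithms for $\LIRR$, which are also the starting point of~\cite{ZK}. We make no claim about running time.

\section{Background}

\subsection*{Polyhedra and Polynomial Ideals}

All sets of variables are finite, and all scalars are rational. A \textbf{polyhedron} in $\Q[U]$ is a set $\cone(R)+\conv(V)$ with $R,V \subseteq \Q[U]$ finite. Here $\cone$ and $\conv$ denote nonnegative and convex combinations, and $+$ is the Minkowski sum. The polyhedron is empty exactly when $V$ is. An \textbf{algebraic polyhedron} is a set $I+K$, where $I$ is an ideal and $K$ is a polyhedron. It is an \textbf{algebraic cone} if $K=\cone(R)$. To \emph{compute} such a set is to compute generators for $I$ and $K$.

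We use three textbook facts.
\begin{description}
\item[(A1)] Given a polyhedron $K$, the set of its elements in which specified monomials have coefficient zero is a computable polyhedron. It is a finitely generated cone if $K$ is. This is the effective Minkowski--Weyl theorem~\cite[Chs.~7--8]{Sch}.
\item[(A2)] Given an ideal $J \subseteq \Q[U \cup Y]$, with $U$ and $Y$ disjoint, one can compute generators of $J \cap \Q[Y]$. There is also a computable linear map $\nu$ on $\Q[U \cup Y]$ with kernel $J$ such that $p-\nu(p) \in J$ for all $p$, and $\nu(\Q[Y]) \subseteq \Q[Y]$. It is the remainder on division by a Gr\"obner basis of $J$, for a lexicographic order with $U$ above $Y$~\cite[Chs.~2--3]{CLO}.
\item[(A3)] $\Q[U]$ has no infinite strictly ascending chain of ideals~\cite[Ch.~2]{CLO}.
\end{description}

\subsection*{The Theory LIRR}

\textbf{Formulas} are Boolean combinations of atoms $p \le q$, $p=q$ and $\mathit{Int}(p)$, where $p$ and $q$ are rational polynomials. We write $F \models G$ for entailment modulo $\LIRR$, and satisfiability is also meant modulo $\LIRR$. Every model of this theory is a commutative $\Q$-algebra with a partial order that is preserved by translation and by nonnegative rational scaling. The reals, with $\mathit{Int}$ read as $\mathbb{Z}$, are a model. The only other thing we need to know about the theory is the following.

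\begin{description}
\item[(L)] (Kincaid, Koh and Zhu~\cite[Sects.~3--4]{KKZ}.) Satisfiability of formulas, and hence entailment, is decidable. Given a formula $F$ over variables $U$, one can compute finite sets $Z,P \subseteq \Q[U]$ such that
\[
  \mathbf{C}(F) \triangleq \{p \in \Q[U] : F \models p \ge 0\} = \ideal{Z}+\cone(P).
\]
\end{description}

\subsection*{Transition Formulas and Ranking Functions}

The definitions are those of~\cite{ZK}. A \textbf{transition formula} $F$ is a formula over variables $X$ and their primed copies $X'$. For $r \in \Q[X]$, priming every variable gives $r' \in \Q[X']$. A \textbf{real execution} of $F$ is an infinite sequence $v_0,v_1,\dots \in \mathbb{R}^X$ in which each pair $(v_i,v_{i+1})$ satisfies $F$ in the reals. It is an \textbf{integer execution} if it lies in $\mathbb{Z}^X$.

For $\delta \in \{0,1\}$, put
\[
  \Rank_\delta(F) \triangleq \{r \in \Q[X] : F \models r \ge 0 \,\land\, r-r' \ge \delta\}.
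\]
The elements of $\PRF(F) \triangleq \Rank_1(F)$ are the \textbf{polynomial ranking functions} of $F$. The elements of $\QPRF(F) \triangleq \Rank_0(F)$ are its \textbf{quasi-ranking functions}.

Given $r_1,\dots,r_N \in \Q[X]$ with $N \ge 0$, let
\begin{equation}\label{eq:H}
  H_k \triangleq F \land \bigwedge_{i=1}^{k} r_i'=r_i \qquad (0 \le k \le N).
\end{equation}
The sequence is a \textbf{weak lexicographic polynomial ranking function} ($\WLPRF$) of dimension $N$ if $r_k \in \QPRF(H_{k-1})$ for $1 \le k \le N$ and $H_N$ is unsatisfiable.

\begin{lemma}\label{lem:sound}
A transition formula with a polynomial ranking function has no real execution. One with a $\WLPRF$ has no integer execution.
\end{lemma}
\begin{proof}
Along a real execution, $r \in \PRF(F)$ would satisfy $0 \le r(v_i) \le r(v_0)-i$ for all $i$, which is impossible. Now take a $\WLPRF$. Along an integer execution of $H_{k-1}$, the values of $r_k$ are nonnegative, nonincreasing, and have a common denominator. They are eventually constant, so a suffix is an execution of $H_k$. An integer execution of $H_0=F$ would thus give one of the unsatisfiable formula $H_N$. \qed
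\end{proof}

\section{Polynomial Ranking modulo LIRR}

We first show how to pull an algebraic polyhedron back along a ring homomorphism. We then exhibit $\Rank_\delta(F)$ as such an inverse image.

\subsection{Inverse Images of Algebraic Polyhedra}

For algebraic cones the next lemma is due to Kincaid, Koh and Zhu~\cite[Theorem~9]{KKZ}. Elimination handles polyhedra just as well, and we include the proof.

\begin{lemma}\label{lem:inv}
Given a ring homomorphism $\varphi : \Q[Y] \to \Q[U]$ and an algebraic polyhedron $I+K \subseteq \Q[U]$, the set $\varphi^{-1}(I+K)$ is a computable algebraic polyhedron. It is an algebraic cone if $K$ is a finitely generated cone.
\end{lemma}
\begin{proof}
Rename $Y$ to be disjoint from $U$. Let $J \subseteq \Q[U \cup Y]$ be the ideal generated by $I$ and the polynomials $y-\varphi(y)$ for $y \in Y$, and take $\nu$ from (A2). For $r \in \Q[Y]$ we have $r-\varphi(r) \in J$. Also $J \cap \Q[U]=I$, because substituting $\varphi(y)$ for each $y$ fixes $\Q[U]$ and maps $J$ into $I$. Hence $\varphi(r) \in I+K$ if and only if $r \in J+K$. It follows that
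\[
  \varphi^{-1}(I+K) = (J+K) \cap \Q[Y] = \bigl(J \cap \Q[Y]\bigr)+\bigl(\nu(K) \cap \Q[Y]\bigr).
\]
In the last equality, $\supseteq$ holds because $\nu(K) \subseteq J+K$. For $\subseteq$, write $r=(r-\nu(r))+\nu(r)$ and note that $\nu(r)$ lies in both $\nu(K)$ and $\Q[Y]$.

The first summand is computable by (A2). Since $\nu$ is linear, $\nu(K)$ is generated by the images of the generators of $K$, and (A1) gives the second summand. \qed
\end{proof}

\subsection{Ranking Functions as an Inverse Image}

Write $A=\Q[X \cup X']$, and let $t$ be a new variable. Algorithm~\ref{alg:rank} places two copies of $\mathbf{C}(F)$ in $A[t]$. The constant coefficient tests that $r$ is nonnegative, and the coefficient of $t$ tests its decrease.

\begin{algorithm}[ht]
\caption{Computing all ranking or quasi-ranking functions.}\label{alg:rank}
\KwIn{A transition formula $F$ and $\delta \in \{0,1\}$.}
\KwOut{Generators for $\Rank_\delta(F)$.}
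Compute $Z,P \subseteq A$ with $\mathbf{C}(F)=\ideal{Z}+\cone(P)$, by (L)\;
$D \gets \ideal{Z \cup \{t^2+t\}}+\cone(P \cup tP) \subseteq A[t]$\;
$\varphi \gets$ the ring homomorphism $\Q[X] \to A[t]$ with $\varphi(x)=x+t(x-x')$\;
\Return{$\varphi^{-1}(D+\delta t)$, computed by Lemma~\ref{lem:inv}}
\end{algorithm}

\begin{example}
Zhu and Kincaid motivate zero-stability with the formula
\[
  x=0 \land y \ge 0 \land (x')^2=y-y'-1,
\]
whose ranking function $x^2+y$ lies outside their template. Here we may take $Z=\{x,\ y-y'-1-(x')^2\}$ and $P=\{1,y\}$. Modulo $Z$ and $t^2+t$,
\[
  \varphi(x^2) \equiv t^2(x')^2 \equiv -t(x')^2, \qquad \varphi(y) \equiv y+t+t(x')^2 .
\]
So $\varphi(x^2+y) \equiv y+t \in D+t$, and $x^2+y$ is found without altering the formula.
\end{example}

\begin{theorem}[Soundness and completeness of Algorithm~\ref{alg:rank}]\label{thm:rank}
For every transition formula $F$ and $\delta \in \{0,1\}$,
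\[
  \Rank_\delta(F)=\varphi^{-1}(D+\delta t).
\]
Thus, modulo $\LIRR$, $\PRF(F)$ is a computable algebraic polyhedron and $\QPRF(F)$ is a computable algebraic cone.
\end{theorem}
\begin{proof}
Every $f \in A[t]$ has a unique remainder $a+tb$ modulo $t^2+t$, with $a,b \in A$. The remainders of elements of the ideal $\ideal{Z \cup \{t^2+t\}}$ are exactly those with $a$ and $b$ both in the ideal of $A$ generated by $Z$. The generators $P$ add an arbitrary element of $\cone(P)$ to $a$, and the generators $tP$ independently add one to $b$. Since $D$ is closed under adding multiples of $t^2+t$,
\[
  f \in D+\delta t \iff a \in \mathbf{C}(F) \ \text{ and } \ b-\delta \in \mathbf{C}(F).
\]
Now let $f=\varphi(r)$. At $t=0$ the polynomial $\varphi(x)$ becomes $x$, and at $t=-1$ it becomes $x'$. These are the roots of $t^2+t$, so evaluating $f$ at them gives $a=r$ and $a-b=r'$. Hence $b=r-r'$, and the condition displayed above says exactly that $r \in \Rank_\delta(F)$. The last claim follows from Lemma~\ref{lem:inv}. \qed
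\end{proof}

\subsection{Deciding the Existence of a Polynomial Ranking Function}

\begin{corollary}[Complete and monotone termination test]\label{cor:prf}
It is decidable whether a transition formula $F$ has a polynomial ranking function modulo $\LIRR$. If it has one, then one can be computed, $F$ has no real execution, and the test also succeeds on every transition formula that entails $F$.
\end{corollary}
\begin{proof}
Compute $\PRF(F)=I+\cone(R)+\conv(V)$. This set is nonempty if and only if $V$ is, and it contains $V$. Lemma~\ref{lem:sound} excludes real executions. Finally, $G \models F$ implies $\PRF(F) \subseteq \PRF(G)$. \qed
\end{proof}

\section{Lexicographic Polynomial Ranking modulo LIRR}

With all quasi-ranking functions in hand, we can build a $\WLPRF$ greedily, as is done for linear loops~\cite{ADFG,BG}. Each round chooses a quasi-ranking function that leaves as few transitions as possible for the later rounds.

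\subsection{A Strongest Quasi-Ranking Function}

For a transition formula $G$, compute $\QPRF(G)=\ideal{Z}+\cone(P)$ by Theorem~\ref{thm:rank}, and put $q_G \triangleq \sum_{p \in P} p$. Clearly $q_G \in \QPRF(G)$.

\begin{lemma}\label{lem:best}
For every $r \in \QPRF(G)$, we have $G \land q_G'=q_G \models r'=r$.
\end{lemma}
\begin{proof}
Write $r=z+\sum_p \lambda_p p$ with $z \in \ideal{Z}$ and $\lambda_p \ge 0$, and take a natural number $m$ that is at least every $\lambda_p$. Then $mq_G-r=-z+\sum_p (m-\lambda_p)p$ also belongs to $\QPRF(G)$. Therefore $G \models 0 \le r-r' \le m(q_G-q_G')$, and antisymmetry gives the claim. \qed
\end{proof}

\subsection{Lexicographic Ranking Functions of Least Dimension}

\begin{algorithm}[ht]
\caption{Computing a $\WLPRF$ of least dimension.}\label{alg:lex}
\KwIn{A transition formula $F$.}
\KwOut{A $\WLPRF$ for $F$, or \textit{none}.}
$G \gets F$; $L \gets$ the empty list\;
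\While{$G$ is satisfiable}{
  $q \gets q_G$\;
  \lIf{$G \models q'=q$}{\Return{none}}
  $G \gets G \land q'=q$; append $q$ to $L$\;
}
\Return{$L$}
\end{algorithm}

\begin{theorem}[Soundness and completeness of Algorithm~\ref{alg:lex}]\label{thm:lex}
Algorithm~\ref{alg:lex} halts on every transition formula $F$, and any list it returns is a $\WLPRF$ for $F$ modulo $\LIRR$. If $F$ has such a $\WLPRF$ of dimension $N$, the algorithm returns a list after at most $N$ iterations. The list returned therefore has the least possible dimension.
\end{theorem}
\begin{proof}
Each step is effective by (L) and Theorem~\ref{thm:rank}. Let $G_k$ be the value of $G$ after $k$ completed iterations, and let $q_1,q_2,\dots$ be the polynomials appended to $L$.

\emph{Halting.} Let $J_k=\ideal{q_1-q_1',\dots,q_k-q_k'} \subseteq A$. The formula $G_k$ entails that every element of $J_k$ is zero. If iteration $k+1$ is completed, then $G_k \not\models q_{k+1}'=q_{k+1}$, so $J_k \subsetneq J_{k+1}$. By (A3) this happens only finitely often.

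\emph{Soundness.} We have $q_k \in \QPRF(G_{k-1})$ for each $k$, and a list is returned only when $G$ is unsatisfiable. This is the definition of a $\WLPRF$.

\emph{Completeness.} Let $r_1,\dots,r_N$ be a $\WLPRF$ for $F$, with $H_k$ as in~\eqref{eq:H}. For any transition formula $G$ and $1 \le k \le N$,
\begin{equation}\label{eq:step}
  G \models H_{k-1} \quad \text{implies} \quad G \land q_G'=q_G \models H_k .
\end{equation}
Indeed, $r_k \in \QPRF(H_{k-1}) \subseteq \QPRF(G)$, so Lemma~\ref{lem:best} applies.

Suppose the algorithm returns \textit{none}. Its current formula $G$ is then satisfiable, entails $H_0=F$, and is equivalent to $G \land q_G'=q_G$. Applying~\eqref{eq:step} $N$ times to this same $G$ gives $G \models H_N$, which contradicts the unsatisfiability of $H_N$. So the algorithm returns a list.

By~\eqref{eq:step} and induction, $G_k \models H_k$ for every $k \le N$ that is reached. If iteration $N$ is completed, then $G_N$ is unsatisfiable and the loop exits. \qed
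\end{proof}

\begin{corollary}[Soundness and monotonicity of the lexicographic test]\label{cor:lex}
If Algorithm~\ref{alg:lex} returns a list on $F$, then $F$ has no integer execution, and the algorithm also returns a list on every transition formula that entails $F$.
\end{corollary}
\begin{proof}
The list is a $\WLPRF$ for $F$, and hence for every formula that entails $F$. Apply Lemma~\ref{lem:sound} and Theorem~\ref{thm:lex}. \qed
\end{proof}

\section{Related Work}

\paragraph{Ranking modulo LIRR.}
The problem, the definitions and the completeness theorem are due to Zhu and Kincaid~\cite{ZK}. Theirs is the only earlier proof that we know of, and it is the one cited in the survey~\cite{BGOW}. We keep their use of ascending chains of ideals to show that the lexicographic loop halts.\footnote{As printed, Algorithm~5 of~\cite{ZK} exits as soon as an ideal of $\Q[X]$ is unchanged. On $x \ge 0 \land x'=x-1$ this happens in the first round, with the answer \emph{unknown}. The proof of Theorem~4 there indicates that ideals of $\Q[X \cup X']$ are intended.} The sum of generators in Lemma~\ref{lem:best} also occurs in their soundness proof. What is new here is the identity in Theorem~\ref{thm:rank}, and with it the removal of zero-stability and the exact decision procedures.

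Zero-stable restriction can still be useful as preprocessing. It lets the polynomial test of~\cite{ZK} accept some terminating formulas that have no ranking function, such as $x=0 \land x' \ne 0$. That behavior can be kept if desired, since on zero-stable inputs our Algorithm~\ref{alg:rank} computes the same sets as their Algorithms 2 and~4. Their Theorem~5, which compares $\LIRR$ with linear integer arithmetic, does not involve any synthesis algorithm. We do not reprove it, and it combines with our Theorem~\ref{thm:lex} unchanged.

\paragraph{Algebraic techniques.}
Algebraic cones, consequence finding and inverse images of cones come from~\cite{KKZ}. The algebra behind $\varphi$ is classical. The ring $A[t]/\ideal{t^2+t}$ is $A \times A$, and under this identification $\varphi$ is the map $r \mapsto (r,r')$. It is the finite-difference analogue of encoding a derivation as a homomorphism into the dual numbers; see~\cite{LQ} for the calculus of such twisted derivations. Imposing two conditions at once through a tag variable is also the standard way to intersect ideals~\cite[Ch.~4]{CLO}. We have not seen these devices applied to ranking functions.

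\paragraph{Other ranking function methods.}
Podelski and Rybalchenko~\cite{PR} gave a complete method for linear ranking functions of linear loops over the rationals. The greedy construction of lexicographic linear ranking functions, and its optimality in dimension, are due to Alias et al.~\cite{ADFG} and to Ben-Amram and Genaim~\cite{BG}. Algorithm~\ref{alg:lex} follows their scheme. Neumann, Ouaknine and Worrell~\cite{NOW} study polynomial ranking functions of unbounded degree in the standard real model, under a compactness assumption. Our completeness statements, like those of~\cite{ZK}, concern only functions whose ranking conditions follow from $\LIRR$.

\end{document}
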